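# Strongly monotone Lipschitz vector fields in Hadamard manifolds: a curvature criterion for surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a Hadamard manifold carries a vector field that is both strongly monotone and globally Lipschitz. This decides whether two hypotheses of the inertial proximal point method for differences of maximal monotone vector fields can be reconciled by changing the decomposition. For surfaces we give a complete answer. Such a field exists if and only if, for a fixed point $o$, every disc of centre $x$ and radius $s\le d(o,x)/2$ has total absolute curvature $O(s/d(o,x))$. On a surface, the best condition number lies between $\max\{1,\Lambda\}$ and $800\max\{1,\Lambda\}^2$, where $\Lambda$ is an isoperimetric constant of the curvature, and both exponents are optimal. Some surfaces satisfy the criterion although no squared distance function has a Lipschitz gradient. In arbitrary dimension we prove necessary conditions, including a sharp polynomial bound on volume growth.

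**Keywords** Monotone vector fields · Strong monotonicity · Lipschitz continuity · Condition number · Hadamard manifolds

**Mathematics Subject Classification** 47H05 · 53C20 · 90C48

## 1 Introduction

Consider the variational inclusion

$$0\in A(x)-B(x), \tag{1}$$

where $A$ and $B$ are maximal monotone vector fields on a Hadamard manifold $M$. It contains the monotone inclusions of Li et al. [1] and the DC problems of Souza and Oliveira [2]. Andrade, Lopes and Souza [3] proposed an inertial proximal point method for (1). They assume that $A$ or $B$ is $\rho$-strongly monotone, and $\rho$ determines how much inertia is allowed. For boundedness and full convergence of the iterates they also assume that $B$ is globally Lipschitz, which is their condition (A1).

The first hypothesis can always be arranged by adding the radial field $x\mapsto-\rho\exp_x^{-1}p$ to both $A$ and $B$; see [3, Remark 3]. In Euclidean space this preserves (A1). In a curved space the radial field need not be Lipschitz, but one is free to add any other monotone field. This raises a question: *on which Hadamard manifolds can a decomposition be made strongly monotone without losing (A1)?* Equivalently, which Hadamard manifolds carry a strongly monotone Lipschitz vector field?

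Monotone vector fields were introduced by Németh [4], and geometric consequences of their existence were studied by Cruz Neto et al. [5]. The results closest to our question concern gradient fields. Hamilton and Moitra [6] showed that the hyperbolic plane has no strongly convex function with Lipschitz gradient, and Martínez-Rubio [7] obtained a similar result by another method. Criscitiello and Boumal [8, Proposition 28 and the discussion after it] extended this to curvature bounded above by a negative constant, and to positive definite matrices. In the other direction, Hessian comparison shows that the radial field is Lipschitz when the curvature decays quadratically. We know of no earlier necessary and sufficient condition for a class of manifolds without symmetry.

Our aim is to give such a condition for all Hadamard surfaces. If $K$ is the Gaussian curvature and $o$ is any point, a strongly monotone Lipschitz field exists if and only if there is a constant $C$ such that

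$$\int_{\mathbb B(x,s)}|K|\le \frac{C\,s}{d(o,x)},\qquad 0<s\le \tfrac12 d(o,x). \tag{2}$$

This is also equivalent to the existence of a Lipschitz field, monotone or not, whose norm grows linearly. We estimate the best condition number from both sides, with optimal exponents. The radial field is not enough for these results, since (2) can hold while no radial field is Lipschitz. We instead rotate it by a small variable angle, obtained from a shortest path problem. In higher dimensions we prove necessary conditions, which apply in particular to strongly convex functions with Lipschitz gradient.

Section 2 collects the basic concepts, and Sect. 3 relates the question to decompositions of (1). Section 4 treats arbitrary dimension, and Sect. 5 proves the criterion for surfaces. Section 6 contains examples and the optimality of the estimates. The last section says what remains open.

## 2 Notation and basic concepts

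For Riemannian geometry we refer to Sakai [9]. Throughout, $M$ is a Hadamard manifold of finite dimension $n\ge2$, called a Hadamard surface when $n=2$. We write $\mathbb B(x,s)$ for an open ball and $P_{x,y}$ for parallel transport along the geodesic from $y$ to $x$. A *domain* is a bounded connected open set $E$ with Lipschitz boundary, and $|\partial E|$ is the measure of its boundary. Functions are integrated with respect to Riemannian volume.

When a point $o$ is fixed, we put $r=d(o,\cdot)$. We use the following comparison facts: $\Delta r\ge(n-1)/r$; the distance to a complete geodesic is convex; and a disc of radius $s$ in a Hadamard surface has area at least $\pi s^2$.

**Definition 1** A possibly multivalued vector field $A$ is *$\rho$-strongly monotone*, where $\rho>0$, if

$$\langle u,\exp_x^{-1}y\rangle+\langle v,\exp_y^{-1}x\rangle\le-\rho\, d^2(x,y),\qquad u\in A(x),\ v\in A(y).$$

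It is *monotone* if this holds with $\rho=0$, and *maximal monotone* if it also has no proper monotone extension. A single-valued field $X$ is *$L$-Lipschitz* if $\|X(x)-P_{x,y}X(y)\|\le L\,d(x,y)$ for all $x,y$.

Monotone and Lipschitz fields are always assumed to have domain $M$. By differentiation and integration along geodesics, a smooth field is $\rho$-strongly monotone and $L$-Lipschitz exactly when

$$\langle\nabla_vX,v\rangle\ge\rho\|v\|^2,\qquad \|\nabla_vX\|\le L\|v\|,\qquad v\in TM. \tag{3}$$

The next lemma is a standard smoothing argument, in the manner of Greene and Wu [10].

**Lemma 1** *Let $S$ be a locally Lipschitz function or vector field on an open set $\Omega\subset M$. Suppose that $\nabla S(x)\in C_x$ almost everywhere, where the compact convex sets $C_x$ depend continuously on $x$. For every positive continuous function $\delta$ on $\Omega$ there is a smooth $\tilde S$ with*

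$$\|\tilde S(x)-S(x)\|\le\delta(x),\qquad \operatorname{dist}(\nabla\tilde S(x),C_x)\le\delta(x).$$

*Its support can be kept in any given neighbourhood of the support of $S$.*

*Proof* Take a locally finite partition of unity $\{\chi_i\}$ with compact supports in charts. Let $S_i$ be a mollification of $S$ in the $i$th chart. As the radius of mollification tends to zero, $S_i\to S$ uniformly on $\operatorname{supp}\chi_i$. Moreover, $\nabla S_i(x)$ differs by a uniformly small amount from an average of nearby values of $\nabla S$. By convexity and continuity of $C_x$, $\operatorname{dist}(\nabla S_i(x),C_x)\to0$ uniformly on $\operatorname{supp}\chi_i$. For $\tilde S=\sum\chi_iS_i$ we have

$$\nabla\tilde S=\sum\chi_i\nabla S_i+\sum d\chi_i\otimes(S_i-S),$$

so it suffices to choose each radius small enough. □

**Proposition 1** *Let $X$ be $\rho$-strongly monotone and $L$-Lipschitz.*

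1. *For each $\delta\in(0,\rho)$ there is a smooth field satisfying (3) with constants $\rho-\delta$ and $L+\delta$.*
2. *The field $X$ has a unique zero $o$, and $\|X\|\ge\langle X,\operatorname{grad}r\rangle\ge\rho r$ away from $o$.*

*Proof* The field is locally Lipschitz in charts, so by Rademacher's theorem it satisfies (3) almost everywhere. These conditions define compact convex sets of endomorphisms, and Lemma 1 gives the first assertion.

For any $p$, strong monotonicity gives $\langle X,\operatorname{grad}d(p,\cdot)\rangle\ge\rho\,d(p,\cdot)-\|X(p)\|$. Thus $X$ points outward on large spheres and has a zero $o$ by Brouwer's theorem. Taking $p=o$ completes the proof. □

## 3 Changing the decomposition

We shall compare the following two quantities.

**Definition 2** The *condition number* $\kappa(M)\in[1,\infty]$ is the infimum of $L/\rho$ over all $\rho$-strongly monotone $L$-Lipschitz fields on $M$. It is infinite if there are none.

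**Definition 3** Let $k(x)$ be the minimum of $-\operatorname{Ric}(v,v)/(n-1)$ over unit vectors $v\in T_xM$. Thus $k=|K|$ on a surface. Define

$$\Lambda_o=\sup_E\frac1{|\partial E|}\int_E r\,k,\qquad \Lambda(M)=\inf_{o\in M}\Lambda_o,$$

where $E$ ranges over all domains.

By Proposition 1, smooth fields suffice in Definition 2. The connection with (1) is the following.

**Proposition 2** *The following assertions are equivalent.*

1. *$\kappa(M)<\infty$.*
2. *For all maximal monotone $A,B$ with $B$ Lipschitz, and every $\rho>0$, there is a single-valued field $X$ such that $A+X$ and $B+X$ are maximal monotone and $\rho$-strongly monotone, and $B+X$ is Lipschitz.*
3. *Some Lipschitz field can be written as $A-B$ with $B$ Lipschitz and with $A$ or $B$ strongly monotone.*

*Proof* Assume the first assertion. After scaling, there is a $\rho$-strongly monotone Lipschitz field $X$. Only the maximality of the sums needs proof.

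Suppose that $u\in T_xM$ can be added to the graph of $A+X$ without destroying monotonicity. Let $\gamma$ be a geodesic with $\gamma(0)=x$, and choose any $a_t\in A(\gamma(t))$ for $0<t\le1$. By continuity of $X$ and monotonicity of $A$, as $t\to0$,

$$\langle u-X(x),\gamma'(0)\rangle\le\langle a_t,\gamma'(t)\rangle+o(1)\le\langle a_1,\gamma'(1)\rangle+o(1).$$

Maximality of $A$ gives $u-X(x)\in A(x)$. The same argument applies to $B$, so the second assertion holds.

Taking $A=B=0$ in the second assertion gives the third. In the third, both $A$ and $B$ are Lipschitz, which gives the first. □

## 4 Existence analysis: arbitrary dimension

**Theorem 1** *Let $X$ be a smooth field satisfying (3), and let $o$ be its zero. Then $\Lambda_o\le L/\rho$, and the function*

$$R\longmapsto R^{-(n-1)L/\rho}\,|\partial\mathbb B(o,R)|$$

*is non-increasing. Consequently $\Lambda(M)\le\kappa(M)$ and, for every $p\in M$,*

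$$\limsup_{R\to\infty}\frac{\ln\operatorname{vol}\mathbb B(p,R)}{\ln R}\le1+(n-1)\kappa(M). \tag{4}$$

*Proof* Write $Dv=\nabla_vX$ and $Z=(\operatorname{tr}D)X-DX$. The Bochner–Yano identity [11] states that

$$\operatorname{div}Z=(\operatorname{tr}D)^2-\operatorname{tr}(D^2)-\operatorname{Ric}(X,X).$$

Put $W=Z/\|X\|$ on $M\setminus\{o\}$. At a given point, choose an orthonormal basis with $e_1=X/\|X\|$ and $De_1\in\operatorname{span}\{e_1,e_2\}$, and let $D_{ij}=\langle De_j,e_i\rangle$. The symmetric part of $D$ is positive definite, so

$$m_{ij}:=D_{ii}D_{jj}-D_{ij}D_{ji}\ge D_{ii}D_{jj}-\tfrac14(D_{ij}+D_{ji})^2\ge0.$$

Therefore

$$\|X\|\operatorname{div}W=\operatorname{div}Z-\langle DW,e_1\rangle=2\sum_{i<j}m_{ij}-\sum_{j\ge2}m_{1j}-\operatorname{Ric}(X,X)\ge(n-1)k\|X\|^2.$$

By Proposition 1, $\operatorname{div}W\ge(n-1)\rho\, rk$. On the other hand,

$$W=(D_{22}e_1-D_{21}e_2)+\sum_{j\ge3}D_{jj}e_1,$$

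so $\|W\|\le(n-1)L$. Apply the divergence theorem on a domain $E$. The point $o$ contributes nothing, because $W$ is bounded and $n\ge2$. We obtain $\rho\int_Erk\le L|\partial E|$, which is the first claim.

Let $S_R=\partial\mathbb B(o,R)$, and let $X^\top$ be the component of $X$ tangent to $S_R$. The trace of $D$ on the tangent space of $S_R$ is

$$\operatorname{div}_{S_R}X^\top+\langle X,\operatorname{grad}r\rangle\Delta r,$$

and it is at most $(n-1)L$. Integration over $S_R$ gives

$$(n-1)L\,|S_R|\ge\rho R\int_{S_R}\Delta r=\rho R\,\frac{d}{dR}|S_R|.$$

This is the second claim. The left side of (4) does not depend on $p$, so the consequences follow by taking the infimum over $X$. □

Symmetry gives another obstruction. The parallel vector fields on $M$ span a parallel distribution that is preserved by all isometries. By de Rham's theorem, $M=\mathbb R^m\times N$, where $N$ has no nonzero parallel field, and isometries respect this splitting.

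**Proposition 3** *If $\kappa(M)<\infty$, the isometry group of $N$ has bounded orbits. In particular, if the isometry group of $M$ acts cocompactly, then $\kappa(M)<\infty$ if and only if $M$ is flat.*

*Proof* Restricting a field satisfying (3) to $\{0\}\times N$ and taking its tangential part gives a field $X$ on $N$ satisfying (3). Suppose that $\phi_j(p)\to\infty$ for some isometries $\phi_j$ of $N$. The fields $\phi_j^*X/\|X(\phi_j(p))\|$ have norm one at $p$, and their Lipschitz constants tend to zero by Proposition 1. A subsequence converges to a unit parallel field on $N$, a contradiction.

In the cocompact case $N$ is therefore bounded, hence a point. Conversely, $\kappa(\mathbb R^n)=1$. □

**Remark 1** The manifold of positive definite matrices of order at least two, used in the experiments of [3], is homogeneous and not flat. By Propositions 2 and 3, no Lipschitz field on it has a decomposition satisfying both (A1) and the strong monotonicity hypothesis of [3]. This concerns the scope of those hypotheses, and says nothing about the iterates on a particular problem.

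## 5 Existence analysis: surfaces

In this section $n=2$. In Sects. 5.1 and 5.2 we fix a point $o$ with $\Lambda_o<\infty$ and put

$$\lambda=16\max\{1,\Lambda_o\},\qquad \varepsilon=\frac1{4\lambda}.$$

In polar coordinates about $o$, the metric is $dr^2+J(r,\varphi)^2d\varphi^2$, where $J(0,\varphi)=0$, $J_r(0,\varphi)=1$ and $J_{rr}=|K|J$. Let $e_1=\partial_r$ and $e_2=\partial_\varphi/J$. Subscripts $1,2$ denote components in this frame. Consider the one-forms

$$\nu=J\,d\varphi,\qquad \eta=(rJ_r-J)\,d\varphi.$$

Their coefficients are non-negative and vanish at $r=0$. Both forms vanish on radial segments, and

$$d\nu=J_r\,dr\wedge d\varphi,\qquad d\eta=r|K|J\,dr\wedge d\varphi. \tag{5}$$

The radial field satisfies $\nabla_v(re_1)=v+\eta(v)e_2$, so it is Lipschitz exactly when $\eta$ is bounded. Rotating it by an angle $\Theta/r$ will replace $\eta$ by $\eta+d\Theta$, up to a small error. To obtain both inequalities in (3), we shall keep the angle small and place $\eta+d\Theta$ close to the triangle of covectors

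$$\mathcal T=\{q:\ \lambda|q_1|\le q_2\le\lambda^2\}.$$

The support function of $\mathcal T$ is

$$\sigma(v)=\max\{0,\ \lambda|v_1|+\lambda^2v_2\}.$$

### 5.1 An inequality for paths

We lift these objects to the half-plane $\Pi=\{(r,\varphi):r>0,\ \varphi\in\mathbb R\}$, which covers $M\setminus\{o\}$. A *path* is a curve in $\Pi$ consisting of finitely many segments that are straight in these coordinates. We write $\ell(\gamma)$ for its Riemannian length and $\sigma(\gamma)=\int\sigma(\gamma')$.

**Proposition 4** *Every path $\gamma$ satisfies*

$$\int_\gamma\eta\le\sigma(\gamma)+\varepsilon\max_\gamma r. \tag{6}$$

*Proof* We begin with two estimates. First, every closed path $\Gamma$ satisfies

$$\int_\Gamma\eta\le\Lambda_o\,\ell(\Gamma). \tag{7}$$

Indeed, its projection to $M$ is a closed walk in a finite embedded graph. It splits into simple closed curves and edges traversed once in each direction. The latter contribute zero. A simple closed curve bounds a domain $E$, and by (5) it contributes $\pm\int_Er|K|\le\Lambda_o|\partial E|$. There is no contribution from $o$, near which $\eta$ is bounded.

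Second, let $v=\gamma'$ and $v_2^+=\max\{v_2,0\}$. We always have $\lambda^2\int v_2^+\le\sigma(\gamma)$. If $\int_\gamma\nu=\int v_2\ge0$, then also $\lambda\int|v_1|\le\sigma(\gamma)$ and $\int|v_2|\le2\int v_2^+$. In that case $\ell(\gamma)\le2\sigma(\gamma)/\lambda$. Hence

$$\int_\gamma\nu\ge0\quad\Longrightarrow\quad 2\Lambda_o\,\ell(\gamma)\le\tfrac12\sigma(\gamma). \tag{8}$$

Now suppose that both endpoints of $\gamma$ lie on one line $\varphi=\varphi_0$. We claim that

$$\int_\gamma\eta\le\sigma(\gamma). \tag{9}$$

Cut $\gamma$ where it meets that line, and split off loops. Radial segments and edges traversed in both directions satisfy (9), since $\sigma\ge0$. It remains to treat a simple closed path, or a simple arc meeting the line only at its endpoints. In the second case, close the arc by a radial segment. Either way we obtain a Jordan curve in $\Pi$ of length at most $2\ell(\gamma)$, with the same integrals of $\eta$ and $\nu$ as $\gamma$. If it is negatively oriented, (5) gives $\int_\gamma\eta\le0$. If it is positively oriented, (5) gives $\int_\gamma\nu\ge0$, and (9) follows from (7) and (8).

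Finally, suppose that $\gamma$ starts on $\varphi=\varphi_0$ and ends on $\varphi=\varphi_1\ne\varphi_0$. Remove the part before its last visit to the first line. Then remove the part after its next visit to the second line, and erase all loops. Each removed part satisfies (9). We may thus assume that $\gamma$ is a simple arc whose interior lies strictly between the two lines.

Apply Stokes' theorem to the part of this strip between $r=0$ and $\gamma$. If $\varphi_1<\varphi_0$, it gives $\int_\gamma\eta\le0$, and we are done. If $\varphi_1>\varphi_0$, it gives $\int_\gamma\nu\ge0$, so (8) applies.

In the latter case let $\tau=2/\lambda^2$, and let $\hat\gamma$ be the image of $\gamma$ under $(r,\varphi)\mapsto(\hat r,\varphi)$, where $\hat r=(1-\tau)r$. Since $J$ increases with $r$, we have $\ell(\hat\gamma)\le\ell(\gamma)$. Convexity of $J$ in $r$ gives $J(r,\varphi)\ge\tau rJ_r(\hat r,\varphi)$, and hence

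$$0\le\hat rJ_r(\hat r,\varphi)-J(\hat r,\varphi)\le J(r,\varphi)/\tau.$$

It follows that

$$\int_{\hat\gamma}\eta\le\frac1\tau\int v_2^+\le\tfrac12\sigma(\gamma).$$

Apply (7) to the closed path formed by $\gamma$, the reverse of $\hat\gamma$, and two radial segments. Using (8), we obtain

$$\int_\gamma\eta\le\tfrac12\sigma(\gamma)+2\Lambda_o\ell(\gamma)+2\Lambda_o\tau\max_\gamma r\le\sigma(\gamma)+\frac{4\Lambda_o}{\lambda^2}\max_\gamma r.$$

Since $4\Lambda_o/\lambda^2\le\varepsilon$, this proves (6). □

### 5.2 Construction of the vector field

We convert (6) into a potential by minimizing over paths. This device is classical for Hamilton–Jacobi inequalities; see Fathi and Siconolfi [12]. The passage from a perimeter inequality to a bounded primitive is in the spirit of Strang's continuous max-flow min-cut theorem [13]. Proposition 4 supplies the two further constraints that monotonicity requires: the primitive stays near a narrow cone, and the potential is small.

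**Proposition 5** *There is a smooth function $\Theta$ on $M$, vanishing near $o$, such that on $M\setminus\{o\}$*

$$|\Theta|\le2\varepsilon r,\qquad \operatorname{dist}(\eta+d\Theta,\mathcal T)\le2\varepsilon. \tag{10}$$

*Proof* For $x\in\Pi$ define

$$\Theta_0(x)=\inf_\gamma\Big\{\sigma(\gamma)+\varepsilon\ell(\gamma)-\int_\gamma\eta\Big\},$$

where $\gamma$ ranges over all paths ending at $x$, including the constant one. Since $\max_\gamma r\le r(x)+\ell(\gamma)$, Proposition 4 gives $-\varepsilon r\le\Theta_0\le0$. The function is $2\pi$-periodic in $\varphi$, so it descends to $M\setminus\{o\}$.

Appending a segment $\gamma$ from $x$ to $x'$ shows that

$$\Theta_0(x')-\Theta_0(x)\le\sigma(\gamma)+\varepsilon\ell(\gamma)-\int_\gamma\eta.$$

Thus $\Theta_0$ is locally Lipschitz. At each point of differentiability, $(\eta+d\Theta_0)(v)\le\sigma(v)+\varepsilon\|v\|$ for all $v$. The right side is the support function of the closed $\varepsilon$-neighbourhood of $\mathcal T$. Hence $\operatorname{dist}(\eta+d\Theta_0,\mathcal T)\le\varepsilon$ almost everywhere.

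We have $\eta=(rJ_r/J-1)\nu$, and the coefficient is non-negative and tends to zero at $o$. So $\eta\in\mathcal T$ for $0<r\le r_0$, for some $r_0>0$. Choose a smooth function $\chi(r)\in[0,1]$ that vanishes near $0$, equals $1$ for $r\ge r_0$, and satisfies $|r\chi'|\le1/2$. Then

$$\eta+d(\chi\Theta_0)=\chi(\eta+d\Theta_0)+(1-\chi)\eta+\chi'\Theta_0\,dr$$

is within $3\varepsilon/2$ of $\mathcal T$ almost everywhere. Apply Lemma 1 to $\chi\Theta_0$ on $M\setminus\{o\}$ with $\delta=\min\{\varepsilon/2,\varepsilon r\}$, keeping the support away from $o$. □

**Theorem 2** *Every Hadamard surface satisfies*

$$\max\{1,\Lambda(M)\}\le\kappa(M)\le800\max\{1,\Lambda(M)\}^2. \tag{11}$$

*More precisely, if $\Lambda_o<\infty$, there is a smooth field $X$ with $\|X\|=d(o,\cdot)$ that is $\frac13$-strongly monotone and $(\lambda^2+2)$-Lipschitz, where $\lambda=16\max\{1,\Lambda_o\}$.*

*Proof* The lower bound follows from Theorem 1. For the construction, take $\Theta$ from Proposition 5 and set

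$$\theta=\Theta/r,\qquad e=\cos\theta\,e_1+\sin\theta\,e_2,\qquad e^\perp=-\sin\theta\,e_1+\cos\theta\,e_2,\qquad X=re.$$

Near $o$ we have $X=\operatorname{grad}(r^2/2)$, so $X$ is smooth on $M$. By continuity it suffices to verify (3) away from $o$.

Since $\nabla_ve=(d\theta+J_r\,d\varphi)(v)\,e^\perp$, we have

$$\nabla_vX=v_1e+(\nu+\eta+d\Theta-\theta\,dr)(v)\,e^\perp.$$

By (10), $|\theta|\le1/(2\lambda)$ and $\eta+d\Theta-\theta\,dr=q+\xi$, with $q\in\mathcal T$ and $\|\xi\|\le4\varepsilon=1/\lambda$. Hence

$$\nabla_vX=(v_1e+v_2e^\perp)+q(v)e^\perp+\xi(v)e^\perp. \tag{12}$$

The first term is the rotation of $v$ through the angle $\theta$. Also $\|q\|\le\sqrt{\lambda^4+\lambda^2}\le\lambda^2+\frac12$. It follows that $\|\nabla_vX\|\le(\lambda^2+2)\|v\|$.

Write $q=\|q\|\langle u,\cdot\rangle$, where $u$ is a unit vector making an angle at most $1/\lambda$ with $e_2$. Then $\|u-e^\perp\|\le3/(2\lambda)$, and

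$$\langle u,v\rangle\langle e^\perp,v\rangle=\tfrac14\langle u+e^\perp,v\rangle^2-\tfrac14\langle u-e^\perp,v\rangle^2\ge-\frac9{16\lambda^2}\|v\|^2.$$

Using (12) and $\lambda\ge16$, we obtain

$$\langle\nabla_vX,v\rangle\ge\Big[\cos\frac1{32}-\frac9{16}\Big(1+\frac1{512}\Big)-\frac1{16}\Big]\|v\|^2\ge\frac13\|v\|^2.$$

Finally, $3(\lambda^2+2)\le800\max\{1,\Lambda_o\}^2$. Taking the infimum over $o$ proves (11). □

### 5.3 A necessary and sufficient condition

**Theorem 3** *Let $M$ be a Hadamard surface and let $o\in M$ be arbitrary. The following assertions are equivalent.*

*(a) $M$ carries a strongly monotone Lipschitz vector field.*

*(b) $M$ carries a Lipschitz vector field $Y$ with $\liminf_{r\to\infty}\|Y\|/r>0$.*

*(c) Condition (2) holds for some constant $C$.*

*(d) $\Lambda_o<\infty$.*

*Proof* Proposition 1 gives (a)⇒(b), and Theorem 2 gives (d)⇒(a).

Assume (b). By Lemma 1 we may take $Y$ smooth and $L$-Lipschitz, with $\|Y\|\ge c_0r$ for $r\ge R_0$, where $c_0,R_0>0$. Let $r(x)\ge2R_0$ and $s\le r(x)/2$. On $\mathbb B(x,s)$, the covariant derivative of $Y/\|Y\|$ has norm at most $C_1/r(x)$, where $C_1=2L/c_0$. The connection form of the corresponding orthonormal frame obeys the same bound, and its differential is $|K|$ times the area form.

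Put $m(s)=\int_{\mathbb B(x,s)}|K|$ and $l(s)=|\partial\mathbb B(x,s)|$. Stokes' theorem and the Gauss–Bonnet formula give

$$m(s)\le C_1\,l(s)/r(x),\qquad l'(s)=2\pi+m(s).$$

By Gronwall's inequality $l(s)\le2\pi s\exp(C_1/2)$, which gives (2) for these $x$. When $r(x)\le2R_0$, all the discs in (2) lie in one compact set. There $m(s)=O(s^2)$ uniformly, which also gives (2). Thus (c) holds.

Assume (c). We use a covering argument of the type underlying the Euclidean trace theorem of Meyers and Ziemer [14]. Filling the holes of a domain does not decrease the ratio defining $\Lambda_o$, so let $E$ be bounded by one Jordan curve. For $x\in E\setminus\{o\}$ put

$$s(x)=\min\{2d(x,\partial E),\ r(x)/10\}.$$

The Vitali covering lemma provides disjoint discs $\mathbb B_i=\mathbb B(x_i,s_i)$, with $s_i=s(x_i)$, such that the discs $\mathbb B(x_i,5s_i)$ cover $E\setminus\{o\}$. Since $5s_i\le r(x_i)/2$, condition (2) gives

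$$\int_Er|K|\le8C\sum_is_i. \tag{13}$$

Suppose first that $s_i=2d(x_i,\partial E)$. Then $\partial E\cap\mathbb B_i$ has length at least $s_i/2$. This is clear if the connected curve $\partial E$ leaves $\mathbb B_i$. If it does not, a complete geodesic through $x_i$ meets it in two points at distance at least $s_i$, which gives the same bound. These indices contribute at most $2|\partial E|$ to $\sum s_i$.

For the other indices, $s_i=r(x_i)/10$ and $\mathbb B(x_i,s_i/2)\subset E$. This disc has area at least $\pi s_i^2/4$, and $r\le11s_i$ on it. Hence $s_i\le15\int_{E\cap\mathbb B_i}r^{-1}$. Moreover,

$$\int_E\frac1r\le\int_E\Delta r\le|\partial E|. \tag{14}$$

Altogether $\sum s_i\le17|\partial E|$, and (13) proves (d). □

**Remark 2** The restriction to surfaces is needed. On the product of the hyperbolic plane with $\mathbb R^{n-2}$, $n\ge3$, we have $k=0$, so (d) holds. A unit parallel field multiplied by $r$ satisfies (b). Yet (a) fails by Proposition 3.

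## 6 Examples and optimality

The first example shows that (4) is sharp, and that the lower bound in (11) is attained up to an additive constant.

**Example 1** For $b>1$, give $\mathbb R^n$ the rotationally symmetric metric with warping function $J(r)=r(1+r^2)^{(b-1)/2}$. Since $J''\ge0$ and $J'\ge1$, this is a Hadamard manifold. The Hessian of $r^2/2$ has eigenvalues $1$ and

$$rJ'/J=(1+br^2)/(1+r^2)\in[1,b].$$

The volume growth exponent is $1+(n-1)b$. Hence $\kappa(M)=b$, with equality in (4).

When $n=2$, the ratio in Definition 3 for the disc of radius $R$ about the pole is $RJ'(R)/J(R)-1$, which tends to $b-1$. Changing the base point alters $r$ by a bounded amount and does not affect this limit. Thus $\kappa(M)-1\le\Lambda(M)\le\kappa(M)$.

The next example shows that the critical decay rate depends on how the curvature is distributed.

**Example 2** Suppose that $|K|$ is comparable to $r^{-\beta}$ outside a compact subset of a Hadamard surface. If $\beta\ge2$, then $\Lambda_o<\infty$ by (14). If $\beta<2$, condition (2) fails for $s=r(x)/2$. The critical exponent is $2$.

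Now fix $w\in(0,1]$ and a smooth even convex function $\psi$ with $\psi(0)=0$ and $\psi'(y)=1$ for $y\ge w$. For a smooth function $a\ge0$, equip $\mathbb R^2$ with the metric

$$G^2dt^2+dy^2,\qquad G(t,y)=1+a(t)\psi(y). \tag{15}$$

It is complete because $G\ge1$, and $K=-G_{yy}/G\le0$. The axis $y=0$ is a geodesic with arc length $t$. The absolute curvature measure is $a(t)\psi''(y)\,dt\,dy$, supported in the strip $|y|\le w$.

Take $o=(0,0)$. In the strip, $r\le|t|+1\le\sqrt{2(1+t^2)}$. Also $\int\psi''=2$, and $|\partial E|$ is at least twice the length of the projection of $E$ to the $t$-axis. Therefore

$$\Lambda_o\le\sqrt2\,\sup_t a(t)\sqrt{1+t^2}. \tag{16}$$

Conversely, condition (2) for discs of radius $2$ centred on the axis requires $\int_{t-1}^{t+1}a=O(1/|t|)$. For $a(t)=(1+t^2)^{-\beta/2}$, we conclude that $\kappa(M)<\infty$ exactly when $\beta\ge1$. The requirement can also be violated by functions $a$ with arbitrarily small integral. Thus small total curvature does not imply $\kappa(M)<\infty$.

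An oscillating choice of $a$ shows that the square in (11) is necessary, and that radial fields do not suffice.

**Theorem 4** *For $c\ge36$, let $M_c$ be the surface (15) with*

$$w=\frac{36}c,\qquad a(t)=\frac{c\,(1+\cos t)}{\sqrt{1+t^2}}.$$

*Then*

$$\Lambda(M_c)\le3c,\qquad \frac{c^2}{648}\le\kappa(M_c)<\infty.$$

*Moreover, there is no $p\in M_c$ for which $x\mapsto-\exp_x^{-1}p$ is Lipschitz.*

*Proof* The bound on $\Lambda(M_c)$ follows from (16), and $\kappa(M_c)<\infty$ follows from Theorem 2.

In this proof we use the frame $e_1=\partial_t/G$, $e_2=\partial_y$. For a field $X=fe_1+ge_2$, the entries $D_{ij}=\langle\nabla_{e_j}X,e_i\rangle$ are

$$D_{11}=\frac{f_t+G_yg}G,\qquad D_{21}=\frac{g_t-G_yf}G,\qquad D_{12}=f_y,\qquad D_{22}=g_y. \tag{17}$$

Let $X$ be smooth and satisfy (3). Averaging over the four isometries $(t,y)\mapsto(\pm t,\pm y)$ preserves (3), so we may assume $g(t,0)=0$ and $f(0,0)=0$. The function $F(t)=f(t,0)$ satisfies $\rho\le F'\le L$, and hence $\rho t\le F(t)\le Lt$ for $t\ge0$. There are therefore arbitrarily large numbers $R=2\pi\cdot2^j$ with $F(2R)\le3F(R)$.

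Consider such an $R$ and the rectangle $Q=[R,2R]\times[w,2w]$. The constants in the $O$-terms below do not depend on $R$. On $Q$ we have

$$G_y=a=O(1/R),\qquad G=1+O(1/R),\qquad |g|\le2Lw,\qquad |f-F|\le2Lw.$$

Thus $f_t=D_{11}+O(1/R)$. Since $D_{11}>0$, it follows that, uniformly for $y\in[w,2w]$,

$$\int_R^{2R}D_{11}\,dt\le2F(R)+O(1),\qquad \int_R^{2R}|f_t|\,dt\le2F(R)+O(1). \tag{18}$$

Put $\Sigma=D_{12}+D_{21}$. By (3), $|\Sigma|\le2\sqrt{D_{11}D_{22}}\le D_{11}/w+Lw$. By (17),

$$af=g_t+f_y-\Sigma+O(1/R)\quad\text{on }Q. \tag{19}$$

Multiply (19) by $w^{-1}\cos t$ and integrate over $Q$ with respect to $dt\,dy$. The function $\cos t+\cos^2t-\frac12$ has a bounded primitive, while $F(t)/t$ is bounded and has derivative $O(1/R)$. So the left side becomes

$$c\int_R^{2R}\frac{F(t)}t(\cos t+\cos^2t)\,dt+O(1)=\frac c2\int_R^{2R}\frac{F(t)}t\,dt+O(1)\ge\frac c3F(R)+O(1).$$

For the right side, integration by parts in $t$ and (18) give

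$$\begin{aligned}
\frac1w\iint_Qg_t\cos t\,dt\,dy&\le2LwR+O(1),\\
\frac1w\iint_Qf_y\cos t\,dt\,dy&=\frac1w\int_R^{2R}\big(f_t(t,w)-f_t(t,2w)\big)\sin t\,dt\le\frac{4F(R)}w+O(1),\\
\frac1w\iint_Q|\Sigma|\,dt\,dy&\le\frac{2F(R)}w+LwR+O(1).
\end{aligned}$$

Consequently

$$\Big(\frac c3-\frac6w\Big)F(R)\le3LwR+O(1).$$

Insert $w=36/c$ and $F(R)\ge\rho R$, divide by $R$, and let $R\to\infty$. This gives $L/\rho\ge c^2/648$.

For the last assertion, suppose that $X(x)=-\exp_x^{-1}p=fe_1+ge_2$ is Lipschitz. The function $|y|$ is the distance to the axis, so it is convex. Along the geodesic from $(t,0)$ to $p$, parametrized on $[0,1]$, it starts at $0$ with right derivative $|g(t,0)|$. Hence $|g(t,0)|\le|y(p)|$. Since $g_y$ is bounded, $g$ is also bounded on the line $y=w$.

On this line $\|X\|=t+O(1)$ as $t\to\infty$. So $|f|=t+O(1)$, and $f$ eventually has constant sign. The second component of the identity $\nabla_XX=X$ is $fD_{21}+gD_{22}=g$, which gives $D_{21}=O(1/t)$. By (17),

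$$g_t=af+O(1/t)=\pm c(1+\cos t)+O(1/t)$$

with a fixed sign. This contradicts the boundedness of $g$. □

**Remark 3** On $M_c$, adding a radial field as in [3, Remark 3] destroys (A1) for every choice of centre. Adding a suitable multiple of the field of Theorem 2 preserves (A1) and gives any prescribed modulus of strong monotonicity.

## 7 Conclusions

On a Hadamard surface, every decomposition in (1) with $B$ Lipschitz can be made strongly monotone, keeping $B$ Lipschitz, exactly when the curvature satisfies (2). The best condition number obeys (11), and neither exponent there can be improved.

Two questions remain open. In dimension at least three we have obstructions from Ricci curvature, volume growth and symmetry, but no general characterization. Also, the field of Theorem 2 need not be a gradient. Condition (2) is necessary for a Hadamard surface to carry a strongly convex function with Lipschitz gradient, and we do not know whether it is sufficient.

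## References

1. Li, C., López, G., Martín-Márquez, V.: Monotone vector fields and the proximal point algorithm on Hadamard manifolds. J. Lond. Math. Soc. **79**, 663–683 (2009)
2. Souza, J.C.O., Oliveira, P.R.: A proximal point algorithm for DC functions on Hadamard manifolds. J. Glob. Optim. **63**, 797–810 (2015)
3. Andrade, J.S., Lopes, J.O., Souza, J.C.O.: An inertial proximal point method for difference of maximal monotone vector fields in Hadamard manifolds. J. Glob. Optim. **85**, 941–968 (2023)
4. Németh, S.Z.: Monotone vector fields. Publ. Math. Debrecen **54**, 437–449 (1999)
5. Cruz Neto, J.X., Ferreira, O.P., Lucambio Pérez, L.R.: Contributions to the study of monotone vector fields. Acta Math. Hungar. **94**, 307–320 (2002)
6. Hamilton, L., Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. Adv. Neural Inf. Process. Syst. **34** (2021)
7. Martínez-Rubio, D.: Global Riemannian acceleration in hyperbolic and spherical spaces. In: Algorithmic Learning Theory (2022)
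8. Criscitiello, C., Boumal, N.: Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. In: Conference on Learning Theory (2022). arXiv:2111.13263
9. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
10. Greene, R.E., Wu, H.: $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. Ann. Sci. Éc. Norm. Supér. **12**, 47–84 (1979)
11. Yano, K.: Integral Formulas in Riemannian Geometry. Marcel Dekker, New York (1970)
12. Fathi, A., Siconolfi, A.: PDE aspects of Aubry–Mather theory for quasiconvex Hamiltonians. Calc. Var. Partial Differ. Equ. **22**, 185–228 (2005)
13. Strang, G.: Maximal flow through a domain. Math. Program. **26**, 123–143 (1983)
14. Meyers, N.G., Ziemer, W.P.: Integral inequalities of Poincaré and Wirtinger type for BV functions. Am. J. Math. **99**, 1345–1360 (1977)
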